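\documentclass[english,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{babel}
\usepackage{fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\code}{\mathcal{W}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Capa}{Cap}

\begin{document}

\title{The classical capacity of generalised probabilistic theories\\ under the minimal tensor product}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system of a generalised probabilistic theory (GPT) whose cone lies in $\RR^n$ has classical capacity at most $\log n$. We determine the asymptotic capacity exactly, for every finite-dimensional GPT, when copies of the system are combined by the minimal tensor product and all measurements are allowed. It equals $\log(1+m)$, where $m$ is the Minkowski measure of asymmetry of the state space.

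This rate can be reached without any error: $k$ copies have $(1+m)^{k-o(k)}$ perfectly distinguishable states. Conversely, given shared randomness, sending $k$ copies to a receiver who performs a fixed measurement can be simulated exactly by sending one of $O(k^2(1+m)^k)$ classical messages. The number of distinguishable states, the Holevo capacity and the signalling dimension, which disagree for a single copy, therefore all give the same asymptotic rate.

In the same setting we prove a coding theorem for noisy channels, which expresses the capacity as a regularised relative entropy radius. For the channel that depolarises towards a Minkowski centre we evaluate the capacity in closed form. It is given by the quantum formula, with $1+m$ in place of the Hilbert space dimension.
\end{abstract}

\section{Introduction}

Generalised Probabilistic Theories (GPT)~\cite{Hardy,Barrett} describe a physical system by a convex set of states, and a measurement by a list of affine functions that give the probabilities of its outcomes. Classical and quantum systems are two examples. One reason to study the others is to learn how the geometry of a state space determines what the system can do with information.

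The first question of this kind is how much classical information a system carries. For a $d$-level quantum system the standard answers agree. It has $d$ perfectly distinguishable states. By Holevo's theorem~\cite{Holevo73}, the largest mutual information between a preparation and a measurement is $\log d$. By the theorem of Frenkel and Weiner~\cite{FW}, every classical channel obtained by preparing and measuring it can be simulated exactly with $d$ messages and shared randomness. The least number of messages needed for such a simulation is called the signalling dimension~\cite{DallArno}.

Fiorini, Massar, Patra and Tiwary~\cite{FMPT} needed an answer for arbitrary GPT in order to compare their communication complexity with that of classical and quantum theory. They defined the Holevo capacity of a GPT, and proved that it is at most $\log n$ when the cone of states lies in $\RR^n$. Matsumoto and Kimura~\cite{MK} sharpened the bound to $\log(1+m)$, where $m\leq n-1$ is the Minkowski measure of asymmetry of the state space. They also identified $1+m$ as the optimal score in a guessing game, the information storability. These two papers are the closest earlier work.

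For a single system the bound is in general not attained, and the three quantum answers come apart. The regular pentagon has only two distinguishable states, but its Holevo capacity exceeds one bit~\cite{MP}. Every cross-polytope has Holevo capacity one bit, but the signalling dimension of cross-polytopes is unbounded~\cite{Frenkel,BF}.

These statements concern one system measured on its own. The capacity of a channel, however, is defined by using it many times, and quantum information theory teaches that the receiver should then measure all the systems jointly~\cite{Holevo98,SW97}. Here we study the same problem for GPT. Alice prepares $k$ systems in a product state, or in a mixture of product states. Bob may perform any measurement that assigns valid probabilities to all such states. This composite is the minimal tensor product, and it is defined for every GPT.

Our first result is that the capacity is then exactly $\log(1+m)$ per system, and that it can be achieved with zero error. No symmetry or smoothness of the state space is assumed. In geometric terms, the largest simplex onto which the $k$th tensor power of a convex body can be mapped affinely has $(1+m)^{k-o(k)}$ vertices.

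Our second result goes in the opposite direction: the signalling dimension of $k$ systems lies between $(1+m)^k$ and $O(k^2(1+m)^k)$. Thus the theorem of Frenkel and Weiner, although false for a single GPT system, holds asymptotically for all of them. As a carrier of classical messages, every system behaves in the limit like an alphabet of $1+m$ letters, a number that need not be an integer. The simulation concerns a measurement fixed in advance. It does not conflict with the exponential separations of~\cite{FMPT}, in which Bob's measurement depends on a private input.

Our third result is an analogue of the Holevo--Schumacher--Westmoreland theorem~\cite{Holevo98,SW97} for noisy channels. It shows that Bob can do as well as if he were allowed to choose a different measurement for each message that he wants to test. The resulting formula involves a regularisation. We evaluate it for depolarising channels, and recover the form of King's quantum formula~\cite{King}.

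The main difficulty is that tests for different messages are incompatible. Quantum decoders combine them by using products and square roots of operators, and a GPT has neither. We use instead the fact that product states depend on only $O(k)$ parameters, so that a sum of exponentially many random tests can be controlled on all of them at once. This gives a decoder with exponentially small error. We then remove the error by a convergent series of local corrections that preserves positivity.

Several ingredients are borrowed. Random coding with expurgation~\cite{Gallager} and concatenation~\cite{Forney} are classical. Nets of product states were used by Aubrun and Szarek~\cite{AS} to estimate the volume of separable states. Arai, Yoshida and Hayashi~\cite{AYH} showed that two non-orthogonal quantum product states can be perfectly distinguishable in the minimal tensor product. The reduction of exact simulation to a supply and demand condition comes from~\cite{FW}, and the exact simulation of many copies of a fixed classical channel was studied in~\cite{CLMW}.

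The choice of composite matters. In any composite, a measurement restricts on product states to a measurement of the kind considered here. Hence $\log(1+m)$ is the best rate that product codewords can achieve under any composition rule. Composites with both entangled states and entangled measurements can have a larger capacity~\cite{MPP}, and we do not determine the capacity of other composites.

Sections~\ref{sec:gpt} and~\ref{sec:capacity} contain the definitions and the main theorem. Sections~\ref{sec:zero}, \ref{sec:sim} and~\ref{sec:noisy} prove the three results. They rely on Section~\ref{sec:random} but not on each other. Section~\ref{sec:examples} gives consequences and examples.

\section{Generalised Probabilistic Theories}\label{sec:gpt}

\subsection{General formulation}

A GPT is specified by a closed, pointed, full-dimensional convex cone $C\subset\RR^n$ and a unit $u$ in the interior of the dual cone $C^*$. We assume $n\geq2$, and write $e(x)$ for the value of a linear functional $e$ at $x$. The \emph{state space} is the compact convex set
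\[
K=\{x\in C\mid u(x)=1\}.
\]
Linear functionals on $\RR^n$ are the same as affine functions on $K$, and $u$ is the constant function $1$. An \emph{effect} is a functional with $0\leq e\leq1$ on $K$. A \emph{measurement} is any finite family of effects with sum $1$. States $\omega_1,\ldots,\omega_N$ are \emph{perfectly distinguishable} if some measurement satisfies $e_a(\omega_b)=\delta_{ab}$.

Logarithms are natural. Constants in asymptotic notation may depend on the GPT and on other fixed parameters, but never on the number of copies.

\subsection{Several copies of a system}

The \emph{minimal tensor product} of $k$ copies is the GPT with state space
\[
K^{\otimes k}=\conv\{x_1\otimes\cdots\otimes x_k\mid x_i\in K\}\subset(\RR^n)^{\otimes k}.
\]
We identify a product state with the tuple $x=(x_1,\ldots,x_k)\in K^k$. A linear functional on $(\RR^n)^{\otimes k}$ is then a \emph{multi-affine} function on $K^k$, that is, a function affine in each argument. It is an effect exactly when its values on $K^k$ lie in $[0,1]$. Note that $(K^{\otimes\ell})^{\otimes k}=K^{\otimes\ell k}$.

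A finite list of states $\omega_a\in K^{\otimes k}$ and a measurement $\{E_y\}$ define a classical channel $W(y|a)=E_y(\omega_a)$. We consider three quantities.
\begin{itemize}
\item $N_k$ is the largest number of perfectly distinguishable states in $K^{\otimes k}$.
\item The \emph{Holevo capacity} $I_k$ is the supremum of the mutual information between input and output, over all such channels and all input distributions~\cite{FMPT}.
\item The \emph{signalling dimension} $\kappa_k$ is the least integer such that every such channel is a convex combination of channels that factor through a classical alphabet of $\kappa_k$ letters~\cite{DallArno}.
\end{itemize}

\subsection{Asymmetry of the state space}

The \emph{Minkowski measure of asymmetry} $m$ of $K$ is the least $t\geq0$ such that $-(K-\sigma)\subseteq t(K-\sigma)$ for some $\sigma\in K$. A point $\sigma$ that attains the minimum is a \emph{Minkowski centre}. One has $1\leq m\leq n-1$, with equality on the left exactly for centrally symmetric bodies, and on the right exactly for simplices~\cite{Grunbaum}.

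Throughout we fix a Minkowski centre $\sigma$ and put
\[
\Lambda=1+m.
\]
The inclusion above says that for each $x\in K$ there is $y\in K$ with $(1+t)\sigma=x+ty$. Therefore
\begin{equation}\label{eq:Lambda}
\Lambda=\min\{u(z)\mid z-x\in C\text{ for all }x\in K\},
\end{equation}
and $z=\Lambda\sigma$ attains the minimum. For a $d$-level classical or quantum system, $\Lambda=d$.

We need the dual form of~\eqref{eq:Lambda}. It is essentially the identity of Matsumoto and Kimura~\cite{MK}.

\begin{lem}\label{lem:dual}
There are finitely many states $\rho_j$, effects $e_j$ and probabilities $p_j>0$, with $\sum_jp_j=1$, such that $e_j(\rho_j)=1$ and $\sum_jp_je_j\leq1/\Lambda$ on $K$. For these effects, $e_j(\sigma)=1/\Lambda$.
\end{lem}

\begin{proof}
Let $\mathcal E$ be the compact set of effects whose maximum on $K$ is $1$. Take $y\in K$ and let $t=\min_{e\in\mathcal E}e(y)$. Every nonzero element of $C^*$ is a positive multiple of an element of $\mathcal E$. So if $t>0$, then $y/t-x\in C$ for all $x\in K$, and~\eqref{eq:Lambda} gives $t\leq1/\Lambda$. By the minimax theorem, some element of $\conv\mathcal E$ is at most $1/\Lambda$ on all of $K$.

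Since $\Lambda\sigma-x\in C$ for all $x\in K$, every $e\in\mathcal E$ has $e(\sigma)\geq1/\Lambda$. This gives the last assertion.
\end{proof}

The last step also shows that $\sigma$ is an interior point of $C$.

\section{Classical capacity of GPT}\label{sec:capacity}

\begin{thm}\label{thm:main}
For every finite-dimensional GPT, the minimal tensor powers satisfy
\begin{equation}\label{eq:chain}
\Lambda^{k-o(k)}\;\leq\;N_k\;\leq\;\exp(I_k)\;\leq\;\Lambda^k\;\leq\;\kappa_k\;\leq\;O(k^2\Lambda^k).
\end{equation}
In particular,
\[
\lim_{k\to\infty}\frac{\log N_k}{k}=\lim_{k\to\infty}\frac{I_k}{k}=\lim_{k\to\infty}\frac{\log\kappa_k}{k}=\log(1+m).
\]
\end{thm}

The new content is in the two outer inequalities, which are proved in Sections~\ref{sec:zero} and~\ref{sec:sim}. The three inner ones are the single-system bounds of~\cite{MK,Frenkel} applied to a tensor power, and we recall their proof.

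\begin{proof}[Proof of the inner inequalities]
Sending uniformly distributed distinguishable states gives $\log N_k\leq I_k$.

Let $E$ be a nonnegative multi-affine function. Replacing the arguments one at a time by $\Lambda\sigma$ can only increase its value. Hence
\begin{equation}\label{eq:dom}
E(\omega)\leq\Lambda^kE(\sigma^{\otimes k})\qquad\text{for all }\omega\in K^{\otimes k}.
\end{equation}
The mutual information across a channel $W$ is at most $\max_a\KL(W(\cdot|a)\|q)$ for any distribution $q$, where $\KL$ denotes relative entropy. Taking $q(y)=E_y(\sigma^{\otimes k})$ and using~\eqref{eq:dom} gives $I_k\leq k\log\Lambda$.

Finally, take the data of Lemma~\ref{lem:dual}. For each word $c=(c_1,\ldots,c_k)$ use the state $\bigotimes_i\rho_{c_i}$ and the effect $\bigotimes_i\Lambda p_{c_i}e_{c_i}$. These effects sum to at most $1$, so one more outcome completes them to a measurement. The resulting channel has $\sum_cW(c|c)=\Lambda^k$. For a channel that factors through $\kappa$ letters, this sum is at most $\kappa$.
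\end{proof}

By~\eqref{eq:dom}, any code with $N$ equally likely messages is decoded correctly with probability at most $\Lambda^k/N$. So the threshold in Theorem~\ref{thm:main} is sharp. Below it the error can be made zero, and above it the probability of success decays exponentially.

\section{Sums of random effects}\label{sec:random}

Consider the norm $\|v\|_\sigma=\min\{t\geq0\mid t\sigma\pm v\in C\}$ on $\RR^n$. The set $K$ lies in the ball of radius $\Lambda$. By the usual volume argument it has an $\varepsilon$-net of at most $(1+2\Lambda/\varepsilon)^n$ points. We call the $k$th Cartesian power of this net the \emph{$\varepsilon$-grid}.

If $E$ is an effect on $K^{\otimes k}$ and $x,y\in K^k$ satisfy $\|x_i-y_i\|_\sigma\leq\varepsilon$ for all $i$, then
\begin{equation}\label{eq:lip}
|E(x)-E(y)|\leq k\varepsilon.
\end{equation}
Indeed, changing the $i$th argument from $x_i$ to $y_i$ changes $E$ by at most $\varepsilon$ times its value with $\sigma$ in that position.

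\begin{lem}\label{lem:sample}
Fix $K$ and $a>0$. Let $T_1,\ldots,T_N$ be independent random effects on $K^{\otimes k}$ such that $\EE\,T_c(x)\leq\mu$ for all $c$ and all $x\in K^k$. Suppose that $N\leq\exp(ak)$ and $\exp(-ak)\leq\tau\leq1$. Then, with probability tending to $1$ as $k\to\infty$,
\[
\sum_{c=1}^N\min\{T_c(x),\tau\}\leq2N\mu+2k^3\tau\qquad\text{for all }x\in K^k.
\]
\end{lem}

\begin{proof}
Take $\varepsilon=\tau/(kN)$, so that the $\varepsilon$-grid has $\exp(O(k^2))$ points. At a grid point $y$, the variables $X_c=\min\{T_c(y)/\tau,1\}$ are independent and satisfy
\[
\EE\exp(X_c)\leq1+2\EE X_c\leq\exp(2\mu/\tau).
\]
By Markov's inequality, $\sum_cX_c$ exceeds $2N\mu/\tau+k^3$ with probability at most $\exp(-k^3)$. Take a union bound over the grid. By~\eqref{eq:lip}, passing from the grid to an arbitrary $x$ adds at most $Nk\varepsilon=\tau$ to the sum in the statement.
\end{proof}

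\section{Codes without error}\label{sec:zero}

\begin{thm}\label{thm:zero}
Let $1<\lambda<\Lambda$. For all sufficiently large $k$, the state space $K^{\otimes k}$ contains at least $\lambda^k/2$ perfectly distinguishable product states.
\end{thm}

This is the first inequality of~\eqref{eq:chain}. In this section we fix $\lambda'$ with $\lambda<\lambda'<\Lambda$, and a Euclidean norm on $\RR^n$ such that $|x|\leq1$ on $K$. We denote its scalar product by $x\cdot y$.

\subsection{Peaked effects}

The effects of Lemma~\ref{lem:dual} may equal $1$ on large and overlapping faces. A small perturbation removes this problem.

\begin{lem}\label{lem:peak}
There are a finite set $J$, a probability distribution $(p_j)_{j\in J}$, distinct states $\rho_j$, effects $e_j$ and a constant $\gamma\in(0,1)$ such that, for all $x\in K$,
\[
e_j(\rho_j)=1,\qquad\gamma\leq e_j(x)\leq1-\gamma|x-\rho_j|^2,\qquad\sum_jp_je_j(x)\leq1/\lambda'.
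\]
\end{lem}

\begin{proof}
Choose $\delta>0$ with $1/\Lambda+5\delta\leq1/\lambda'$. For each effect $e$ of Lemma~\ref{lem:dual}, let $\rho$ maximise $e(x)+\delta|x|^2$ on $K$, and define the affine function
\[
g(x)=e(x)+2\delta\,\rho\cdot x+3\delta.
\]
Then $\delta\leq g-e\leq5\delta$ on $K$, and the choice of $\rho$ gives $g(\rho)-g(x)\geq\delta|x-\rho|^2$. In particular $g(\rho)=\max_Kg$ lies in $[1,1+5\delta]$. The effects $g/g(\rho)$ and the states $\rho$ therefore satisfy the displayed conditions with $\gamma=\delta/(1+5\delta)$.

If several indices give the same state, merge them by adding their probabilities and taking the weighted average of their effects. This preserves the conditions.
\end{proof}

For the rest of the section we use the data of Lemma~\ref{lem:peak}. To a word $c\in J^k$ we associate the product state and the effect
\[
\rho_c=(\rho_{c_1},\ldots,\rho_{c_k}),\qquad E_c(x)=\prod_{i=1}^ke_{c_i}(x_i).
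\]
Note that $E_c(\rho_c)=1$.

\subsection{A code with small error}

\begin{lem}\label{lem:code}
There is $\beta>0$ such that, for all large $k$, some set $\code\subseteq J^k$ of at least $\lambda^k/2$ words satisfies
\begin{equation}\label{eq:code}
\sum_{c\in\code}E_c(x)\leq\max_{c\in\code}E_c(x)+\exp(-\beta k)\qquad\text{for all }x\in K^k.
\end{equation}
\end{lem}

\begin{proof}
Draw $N=\lceil\lambda^k\rceil$ words, with all letters independent and distributed according to $p$.

Evaluating $\sum_jp_je_j$ at $\rho_j$ shows that $p_j\leq1/\lambda'$. So for $0<\alpha<1/2$, two independent words differ in at most $\alpha k$ positions with probability at most $\exp(h(\alpha)k)\,(\lambda')^{-(1-\alpha)k}$, where $h$ is the binary entropy. Fix $\alpha$ so small that $N$ times this bound tends to zero. Delete every word that is within distance $\alpha k$ of another drawn word. By Markov's inequality, with probability tending to $1$ at least half of the words remain. Let $\code$ be the set of these words.

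Since the states $\rho_j$ are distinct, there is $\theta\in(0,1)$ with $e_je_{j'}\leq\theta$ on $K$ whenever $j\neq j'$. Put $\tau=\theta^{\alpha k/2}$. Distinct words $b,c\in\code$ satisfy $E_b(x)E_c(x)\leq\tau^2$. Hence at each $x$, all the terms $E_c(x)$ except possibly the largest are at most $\tau$.

A random word has $\EE\,E_c(x)\leq(\lambda')^{-k}$. By Lemma~\ref{lem:sample}, with probability tending to $1$ the terms other than the largest sum to at most $2N(\lambda')^{-k}+2k^3\tau$, for every $x$. This is exponentially small.
\end{proof}

Dividing the effects $E_c$ by $1+\exp(-\beta k)$ already gives a decoder with exponentially small error. It remains to make the error zero.

\subsection{Local corrections}

We must modify $E_c$ so that it vanishes at all the other codewords while remaining nonnegative. For $b\in\code$ define
\[
E_b^{(i)}(x)=\prod_{l\neq i}e_{b_l}(x_l),\qquad
d_b(x)=\sum_i\bigl(1-e_{b_i}(x_i)\bigr),\qquad
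D_b(x)=\sum_i\bigl(1-e_{b_i}(x_i)\bigr)E_b^{(i)}(x).
\]
All of these are multi-affine. If the $k$ tests $e_{b_i}$ are performed, then $E_b$ is the probability that none fails, $D_b$ is the probability that exactly one fails, and $d_b$ is the expected number of failures. Since also $E_b\leq E_b^{(i)}\leq E_b/\gamma$, we have
\begin{equation}\label{eq:D}
d_bE_b\leq D_b\leq1-E_b\leq d_b,\qquad D_b\leq kE_b/\gamma,\qquad E_b\leq\exp(-d_b).
\end{equation}
Assume $k\geq2$. We say that $x\in K^k$ is \emph{near} $b$ if $d_b(x)\leq1/k$.

\begin{lem}\label{lem:correct}
There is $M=O(k^3)$ with the following property. Let $\Phi$ be a nonnegative linear combination of the functions $E_a$, $a\in\code$, and let $H$ be multi-affine with $|H|\leq\Phi$ on $K^k$. Let $b\in\code$ and put $w=M\Phi(\rho_b)$. Then there is a multi-affine function $P$ such that
\begin{enumerate}
\item[(a)] $|P|\leq wE_b$ on $K^k$;
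\item[(b)] $P(x)\geq0$ if $x$ is not near $b$;
\item[(c)] $0\leq H(x)+P(x)\leq2wD_b(x)$ if $x$ is near $b$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose $B\geq1$ such that $|f(v)|\leq B|v|\max_K|f|$ for all linear functionals $f$ and all $v\in\RR^n$. Put
\[
s_0=B\gamma^{-3/2},\qquad M_0=6\gamma^{-2}s_0^2\exp(s_0)k^2,\qquad M=2k\gamma^{-2}+kM_0/\gamma,\qquad\phi=\Phi(\rho_b).
\]
Because $\gamma\leq e_j\leq1$, changing one argument multiplies any nonnegative combination of the $E_a$ by at most $1/\gamma$. We use this fact twice.

Let $H_i(x_i)$ be the value of $H$ at the tuple obtained from $\rho_b$ by replacing the $i$th entry by $x_i$. Then $|H_i|\leq\phi/\gamma$. Define
\[
\widetilde H(x)=\sum_iH_i(x_i)E_b^{(i)}(x)-(k-1)H(\rho_b)E_b(x).
\]
This function is multi-affine, and it agrees with $H$ at every tuple that differs from $\rho_b$ in at most one entry. Moreover
\begin{equation}\label{eq:Htilde}
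|\widetilde H|\leq2k\gamma^{-2}\phi E_b.
\end{equation}
We take
\[
P=M_0\phi D_b-\widetilde H.
\]
Property (a) follows from~\eqref{eq:D} and~\eqref{eq:Htilde}. If $x$ is not near $b$, then $E_b(x)\leq kD_b(x)$ by~\eqref{eq:D}. Since $M_0\geq2k^2\gamma^{-2}$, this and~\eqref{eq:Htilde} give (b).

To prove (c), let $Q=H-\widetilde H$. Then $|Q|\leq\Psi$, where $\Psi=\Phi+2k\gamma^{-2}\phi E_b$ is a nonnegative combination of the $E_a$ with $\Psi(\rho_b)\leq3k\gamma^{-2}\phi$.

Let $x$ be near $b$, and write $x_i=\rho_{b_i}+v_i$. By multilinearity $Q(x)=\sum_SQ_S$, where $S$ runs over the subsets of $\{1,\ldots,k\}$, and $Q_S$ is the value of $Q$ with argument $v_i$ for $i\in S$ and argument $\rho_{b_i}$ for $i\notin S$. The terms with $|S|\leq1$ vanish by the choice of $\widetilde H$. Applying the definition of $B$ to each argument in $S$, and then the bound $|Q|\leq\Psi$, gives
\[
|Q_S|\leq\Psi(\rho_b)\prod_{i\in S}\frac{B|v_i|}{\gamma}.
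\]
Let $s=(B/\gamma)\sum_i|v_i|$. Lemma~\ref{lem:peak} gives $\gamma\sum_i|v_i|^2\leq d_b(x)$, so the Cauchy--Schwarz inequality yields $s^2\leq s_0^2\,k\,d_b(x)\leq s_0^2$. Therefore
\[
|Q(x)|\leq\Psi(\rho_b)\sum_{r\geq2}\frac{s^r}{r!}\leq\Psi(\rho_b)\,s^2\exp(s)\leq\tfrac12M_0\phi\,d_b(x).
\]
By~\eqref{eq:D} we have $E_b(x)\geq1-1/k\geq1/2$, and hence $d_b(x)\leq2D_b(x)$. Thus $|Q(x)|\leq M_0\phi D_b(x)$. Since $H+P=Q+M_0\phi D_b$ and $M_0\leq M$, property (c) follows.
\end{proof}

\subsection{The exact decoder}

A correction made at one codeword disturbs the others, so it must be corrected in turn. Each round costs the polynomial factor $M$ and gains the exponentially small factor in~\eqref{eq:code}.

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Take $\code$ from Lemma~\ref{lem:code}. Let $\Gamma$ be the matrix indexed by $\code$ with zero diagonal and with $\Gamma_{ba}=ME_a(\rho_b)$ for $a\neq b$. By~\eqref{eq:code} at $x=\rho_b$, its row sums are at most
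\[
\zeta=M\exp(-\beta k).
\]
Hence the row sums of $\Gamma^t$ are at most $\zeta^t$. Take $k$ so large that
\begin{equation}\label{eq:large}
\zeta\leq1/3,\qquad\exp(-1/k)+\exp(-\beta k)\leq1-\zeta.
\end{equation}

For $b,c\in\code$ and $t\geq0$ we construct multi-affine functions $G^t_{bc}$ satisfying
\begin{equation}\label{eq:G}
|G^t_{bc}|\leq(\Gamma^t)_{bc}E_b.
\end{equation}
Start with $G^0_{bc}=\delta_{bc}E_b$. Given the functions of round $t$, apply Lemma~\ref{lem:correct} at $b$ to
\[
H^t_{bc}=\sum_{a\neq b}G^t_{ac},\qquad\Phi=\sum_{a\neq b}(\Gamma^t)_{ac}E_a,
\]
and let $G^{t+1}_{bc}$ be the resulting function $P$. Here $w=(\Gamma^{t+1})_{bc}$, so property (a) is exactly~\eqref{eq:G} for round $t+1$.

Define
\[
F_c=\sum_{t\geq0}\sum_{b\in\code}G^t_{bc}.
\]
By~\eqref{eq:G} the series converges absolutely and uniformly, so $F_c$ is multi-affine. We check that $F_c(x)\geq0$ and $\sum_cF_c(x)\leq1$ for every $x\in K^k$.

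Suppose first that $x$ is near some $b\in\code$. Regroup the series as
\[
F_c=\delta_{bc}E_b+\sum_{t\geq0}\bigl(H^t_{bc}+G^{t+1}_{bc}\bigr).
\]
By property (c), the value at $x$ of the term in parentheses lies between $0$ and $2(\Gamma^{t+1})_{bc}D_b(x)$. Thus $F_c(x)\geq0$, and by~\eqref{eq:large} and~\eqref{eq:D},
\[
\sum_cF_c(x)\leq E_b(x)+\frac{2\zeta}{1-\zeta}D_b(x)\leq E_b(x)+D_b(x)\leq1.
\]
At $x=\rho_b$ we have $D_b(x)=0$, so the same bounds give $F_c(\rho_b)=\delta_{bc}$.

Suppose next that $x$ is near no codeword. By property (b), every term $G^t_{bc}(x)$ is nonnegative. Also $E_b(x)\leq\exp(-1/k)$ for all $b$. By~\eqref{eq:G}, \eqref{eq:code} and~\eqref{eq:large},
\[
\sum_cF_c(x)\leq\frac1{1-\zeta}\sum_bE_b(x)\leq\frac{\exp(-1/k)+\exp(-\beta k)}{1-\zeta}\leq1.
\]

Hence the $F_c$ are effects. So is $1-\sum_cF_c$, and it vanishes at every codeword. Adding it to one of the $F_c$ gives a measurement that perfectly distinguishes the states $\rho_c$, $c\in\code$.
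\end{proof}

\section{Exact classical simulation}\label{sec:sim}

\begin{thm}\label{thm:sim}
The signalling dimension of $K^{\otimes k}$ is $O(k^2\Lambda^k)$.
\end{thm}

This completes the proof of Theorem~\ref{thm:main}. The bound is uniform over all joint measurements, with any number of outcomes. Alice and Bob will share a short random list of outcomes, and Alice will point to one of them. Independent sampling is not enough for an exact simulation, since it can produce a list containing no outcome that is possible for Alice's state. We condition on an event that excludes this.

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Let $\{E_y\}$ be a measurement on $K^{\otimes k}$, with zero effects omitted. By~\eqref{eq:dom}, the distribution $q(y)=E_y(\sigma^{\otimes k})$ is strictly positive, and
\[
R_y=\frac{E_y}{\Lambda^kq(y)}
\]
is an effect. If $Y$ has distribution $q$, then $\EE R_Y(\omega)=\Lambda^{-k}$ for every state $\omega$.

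Let $\varepsilon=1/(4k\Lambda^k)$, and let $\nu=\exp(O(k^2))$ be the size of the $\varepsilon$-grid. Let $T$ be the least integer such that
\[
s:=T\Lambda^{-k}\geq\max\{128,\,8\log(2\nu)\}.
\]
Then $T=O(k^2\Lambda^k)$. Draw $Y_1,\ldots,Y_T$ independently from $q$, and call the sample \emph{good} if
\[
\sum_{t=1}^TR_{Y_t}(\omega)\geq s/4\qquad\text{for all }\omega\in K^{\otimes k}.
\]
At a grid point this sum has mean $s$. By the Chernoff bound it is below $s/2$ with probability at most $\exp(-s/8)\leq1/(2\nu)$. By~\eqref{eq:lip}, passing from the grid to an arbitrary product state loses at most $Tk\varepsilon=s/4$, and a lower bound on product states extends to their mixtures. So the sample is good with probability at least $1/2$.

Let $S_1$ be the set of outcomes in a sample conditioned to be good. Let $S_2$ be the set of outcomes in $\lceil8\Lambda^k\rceil$ further independent draws from $q$, and put $S=S_1\cup S_2$. We claim that for every state $\omega$ and every set $U$ of outcomes,
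\begin{equation}\label{eq:hall}
\Pr[S\subseteq U]\leq\eta,\qquad\text{where }\eta=\sum_{y\in U}E_y(\omega).
\end{equation}

Suppose $\eta\leq1/8$. Before conditioning, $X=\sum_{t:\,Y_t\in U}R_{Y_t}(\omega)$ is a sum of independent variables in $[0,1]$. It has mean $s\eta\leq s/8$ and variance at most $s\eta$. A good sample contained in $U$ has $X\geq s/4$. Chebyshev's inequality therefore gives
\[
\Pr[S_1\subseteq U]\leq2\Pr[X\geq s/4]\leq\frac{2s\eta}{(s/8)^2}\leq\eta.
\]

Suppose $\eta>1/8$. By~\eqref{eq:dom}, the complement of $U$ has probability at least $(1-\eta)\Lambda^{-k}$ under $q$. Hence
\[
\Pr[S_2\subseteq U]\leq\exp(-8(1-\eta))\leq\eta,
\]
because $\log(1/\eta)\leq(1-\eta)/\eta\leq8(1-\eta)$. This proves~\eqref{eq:hall}.

Fix $\omega$, and consider the bipartite graph that joins each possible value of $S$ to its elements. Give each value of $S$ a supply equal to its probability, and each outcome $y$ the demand $E_y(\omega)$. By~\eqref{eq:hall}, the supply of any family of sets is at most the demand of its union. The max-flow min-cut theorem thus provides a joint distribution of $S$ and an outcome $Y$ such that $Y\in S$ always and $\Pr[Y=y]=E_y(\omega)$.

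The distribution of $S$ does not depend on $\omega$, so Alice and Bob can share $S$ in advance. Given $\omega$, Alice draws $Y$ conditionally on $S$ and sends its position in $S$. Bob outputs $Y$. This uses at most $T+\lceil8\Lambda^k\rceil$ messages.
\end{proof}

\section{Noisy channels}\label{sec:noisy}

\subsection{The coding theorem}

Suppose now that each system reaches Bob in a state that Alice chooses from a nonempty set $A\subseteq K$, such as the image of a noisy channel. Let $A^k\subseteq K^{\otimes k}$ be the corresponding set of product states. The \emph{capacity} $\Capa(A)$ is the supremum of the rates $R$ for which, for all large $k$, there are at least $\exp(Rk)$ codewords in $A^k$ and a measurement on $K^{\otimes k}$ that decodes them, with average error tending to zero.

For a measurement $\mathcal M$, let $\mathcal M(\rho)$ be its outcome distribution in the state $\rho$. Define the \emph{measured radius} of $A$ by
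\[
r(A)=\inf_{x\in K}\ \sup_{\rho\in A}\ \sup_{\mathcal M}\ \KL\bigl(\mathcal M(\rho)\,\|\,\mathcal M(x)\bigr).
\]
By~\eqref{eq:dom} it is at most $\log\Lambda$. The radius $r(A^k)$ is defined in the same way within $K^{\otimes k}$.

\begin{thm}\label{thm:noisy}
For every finite-dimensional GPT and every nonempty $A\subseteq K$, the capacity under the minimal tensor product is
\[
\Capa(A)=\lim_{k\to\infty}\frac{r(A^k)}k=\sup_{k\geq1}\frac{r(A^k)}k.
\]
In particular $\Capa(A)\geq r(A)$.
\end{thm}

The quantum capacity formula of~\cite{Holevo98,SW97} can also be written as a relative entropy radius~\cite{SW01}. The point of Theorem~\ref{thm:noisy} is that the measurement in $r(A)$ may depend on $\rho$, although Bob does not know which state was sent.

We first construct a separate test for each message, such that the sum of all the tests is only polynomially large.

\begin{lem}\label{lem:list}
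Let $0<R<r(A)$. For all large $\ell$ there are $N\geq\exp(R\ell)/2$ states $\omega_c\in A^\ell$ and effects $t_c$ on $K^{\otimes\ell}$ such that
\[
\sum_ct_c\leq3\ell^3,\qquad1-t_c(\omega_c)+\sum_{a\neq c}t_a(\omega_c)\leq\exp(-\Omega(\ell))\quad\text{for all }c.
\]
\end{lem}

\begin{proof}
Choose $R'$ with $R<R'<r(A)$. An \emph{observable} $Z$ is a measurement with a real number attached to each outcome, and $\EE_x$ denotes expectation in the state $x$. Each pair $(\rho,Z)$ with $\rho\in A$ defines an affine function
\[
x\mapsto\EE_\rho Z+1-\EE_x\exp(Z)
\]
on $K$. For distributions on a finite set, $\KL(P\|Q)=\sup_z\{\EE_Pz+1-\EE_Q\exp(z)\}$, where $z$ runs over real functions. So at every $x\in K$ one of these affine functions exceeds $R'$. By compactness finitely many pairs $(\rho_j,Z_j)$ suffice. By the minimax theorem, a convex combination of their functions, with weights $p_j$, exceeds $R'$ on all of $K$.

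Let $b=\max_{x\in K}\sum_jp_j\EE_x\exp(Z_j)$, and subtract $\log b$ from every $Z_j$. Since $1-b\leq-\log b$, we obtain
\begin{equation}\label{eq:obs}
\sum_jp_j\EE_{\rho_j}Z_j>R',\qquad\sum_jp_j\EE_x\exp(Z_j)\leq1\quad\text{for all }x\in K.
\end{equation}

Draw $N_0=\lceil\exp(R\ell)\rceil$ words of length $\ell$, with independent letters distributed according to $p$. For a drawn word $c$, let $\omega_c=\bigotimes_i\rho_{c_i}$. Let $t_c$ be the effect that measures $Z_{c_i}$ on the $i$th system and accepts if the results sum to at least $R'\ell$.

By~\eqref{eq:obs} and Markov's inequality, $\EE\,t_c(x)\leq\exp(-R'\ell)$ for every $x\in K^\ell$. Lemma~\ref{lem:sample} with $\tau=1$ gives $\sum_ct_c\leq3\ell^3$ with probability tending to $1$.

By~\eqref{eq:obs} and Hoeffding's inequality, $\EE[1-t_c(\omega_c)]$ is exponentially small. By independence, $\EE\sum_{a\neq c}t_a(\omega_c)\leq N_0\exp(-R'\ell)$, which is also exponentially small. Let $\delta_0$ be the sum of these two bounds. With probability at least $1/2$, the average over $c$ of the error expression in the statement is at most $2\delta_0$. In that case it is at most $4\delta_0$ for at least half of the words, and we keep those.
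\end{proof}

The tests $t_c$ do not yet form a decoder, because several of them can equal $1$ on the same state. We deal with this by an outer code whose tests occasionally check for competing messages.

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
We first show that $\Capa(A)\geq r(A)$. We may assume $r(A)>0$. Fix $0<R<r(A)$ and $0<\alpha<1/4$, take the data of Lemma~\ref{lem:list}, and put
\[
L=3\ell^3,\qquad\theta=\frac{\alpha^2}{4L}.
\]
Fix $\ell$ so large that the error bound in that lemma is at most $\theta/2$ and $(N/L)^{1-3\alpha}>4$. A \emph{block} is a copy of $K^{\otimes\ell}$.

For each letter $c\in\{1,\ldots,N\}$, the function $g_c=L^{-1}\sum_{a\neq c}t_a$ is an effect. Consider the following procedure on a block.
\begin{itemize}
\item With probability $1-\alpha$, make a \emph{direct test}: measure $\{t_c,1-t_c\}$, and fail on the second outcome.
\item With probability $\alpha$, make a \emph{check}: measure $\{1-g_c,g_c\}$, and fail on the second outcome.
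\end{itemize}
The probability of failure is $f_c=(1-\alpha)(1-t_c)+\alpha g_c$. We have $f_c(\omega_c)\leq\theta/2$. For $a\neq c$, on every state of the block,
\begin{equation}\label{eq:conflict}
f_a+f_c\geq\frac{\alpha}{L}\,t_c+(1-\alpha)(1-t_c)\geq\frac\alpha L.
\end{equation}

For a word $w\in\{1,\ldots,N\}^k$, let $T_w$ be the effect on $k$ blocks that runs the procedure for $w_i$ on block $i$, and accepts if there are at most $\theta k$ failures and at most $2\alpha k$ checks. On a product $x$ of states of the blocks, the procedures are independent. We need three properties.

First, by Hoeffding's inequality, $T_w(\bigotimes_i\omega_{w_i})\to1$ as $k\to\infty$, uniformly in $w$.

Second, suppose that $w$ and $w'$ differ in at least $\alpha k$ positions. By~\eqref{eq:conflict}, their expected numbers of failures on $x$ sum to at least $4\theta k$. One of the two expectations is therefore at least $2\theta k$, and Hoeffding's inequality gives
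\[
\min\{T_w(x),T_{w'}(x)\}\leq\tau:=\exp(-2\theta^2k).
\]

Third, let $w$ be uniformly random. Each block then undergoes a direct test and passes it with probability at most $L/N$, independently of the other blocks. Since $\theta\leq\alpha$, acceptance requires at least $(1-3\alpha)k$ such blocks. Hence
\[
\EE\,T_w(x)\leq\mu:=2^k(L/N)^{(1-3\alpha)k}.
\]

Draw $\lfloor2^{-k}/\mu\rfloor$ uniformly random words. Two of them differ in fewer than $\alpha k$ positions with probability at most $2^kN^{-(1-\alpha)k}\leq\mu$. Delete all words that belong to such a pair. With probability tending to $1$, at least half of the words remain. By the second property, at each $x$ at most one remaining test exceeds $\tau$. Lemma~\ref{lem:sample}, applied to the system $K^{\otimes\ell}$, now shows that with probability tending to $1$ the remaining words satisfy
\[
\sum_wT_w\leq1+2\cdot2^{-k}+2k^3\tau=1+o(1).
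\]
Divide the $T_w$ by this bound, and add the missing effect to any one outcome. By the first property, the resulting measurement decodes the states $\bigotimes_i\omega_{w_i}$ with error tending to zero.

Lengths that are not multiples of $\ell$ are handled by ignoring the extra systems. The rate per system is
\[
\frac{(1-3\alpha)\log(N/L)-\log4}{\ell}.
\]
Letting $\ell\to\infty$, then $\alpha\to0$ and $R\to r(A)$, gives $\Capa(A)\geq r(A)$. The same result applied to $A^k\subseteq K^{\otimes k}$ gives $\Capa(A)\geq r(A^k)/k$ for every $k$.

Conversely, consider a code of length $k$ with $N'$ messages and average error $\epsilon$. The relative entropy bound used in Section~\ref{sec:capacity} shows that its mutual information is at most $r(A^k)$. By Fano's inequality, $(1-\epsilon)\log N'-\log2\leq r(A^k)$. Therefore $\Capa(A)\leq\liminf_kr(A^k)/k$, and the theorem follows.
\end{proof}

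\subsection{Depolarising channels}

Let $\kl(s\|t)$ be the relative entropy between the distributions $(s,1-s)$ and $(t,1-t)$.

\begin{thm}\label{thm:depol}
Let $\sigma$ be a Minkowski centre of $K$ and let $0\leq\eta\leq1$. Under the minimal tensor product, the channel $x\mapsto(1-\eta)x+\eta\sigma$ has capacity
\[
\kl(s\|1/\Lambda)=\log\Lambda-h(s)-(1-s)\log(\Lambda-1),\qquad\text{where }s=1-\eta+\eta/\Lambda.
\]
\end{thm}

For $\Lambda=d$ this is the capacity of the $d$-ary symmetric channel, and of the quantum depolarising channel~\cite{King}.

\begin{proof}[Proof of Theorem~\ref{thm:depol}]
Let $A$ be the image of the channel, and take the data of Lemma~\ref{lem:dual}. The effect $e_j$ has value $s$ on the image of $\rho_j$. For each $x\in K$ there is $j$ with $e_j(x)\leq1/\Lambda\leq s$. Since $\kl(s\|t)$ decreases in $t$ for $t\leq s$, the measurements $\{e_j,1-e_j\}$ show that $r(A)\geq\kl(s\|1/\Lambda)$.

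For the upper bound, let $x\in K$. There is $y\in K$ such that
\[
\sigma=\tfrac1\Lambda\,x+\bigl(1-\tfrac1\Lambda\bigr)y,\qquad(1-\eta)x+\eta\sigma=sx+(1-s)y.
\]
So any given element of $A^k$ and the state $\sigma^{\otimes k}$ are obtained by the same preparation from $k$ independent bits, of bias $s$ and $1/\Lambda$ respectively. The classical data processing inequality gives $r(A^k)\leq k\kl(s\|1/\Lambda)$. Now apply Theorem~\ref{thm:noisy}.
\end{proof}

\section{Consequences and examples}\label{sec:examples}

\subsection{Multiplicativity and superadditivity}

One of Hardy's axioms for quantum theory requires the number of distinguishable states to be multiplicative~\cite{Hardy}. Theorem~\ref{thm:main} decides exactly when minimal tensor powers satisfy this requirement. It also shows that the Holevo capacity of a single system can underestimate the asymptotic capacity.

\begin{cor}
Under the minimal tensor product the following hold.
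\begin{enumerate}
\item[(a)] The asymptotic capacity is one bit if and only if $K$ is centrally symmetric. It equals $\log n$ if and only if $K$ is a simplex.
\item[(b)] $N_k=N_1^k$ for all $k$ if and only if $N_1=1+m$. In particular this requires $m$ to be an integer.
\item[(c)] If $K$ is strictly convex and not centrally symmetric, then $I_k>kI_1$ for all large $k$.
\end{enumerate}
\end{cor}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:main} and the equality cases in $1\leq m\leq n-1$. Part (b) follows from $N_1^k\leq N_k\leq\Lambda^k$ and $N_k^{1/k}\to\Lambda$.

For (c) it suffices to show that $I_1<\log\Lambda$. The supremum defining $I_1$ is attained, since $n$ outcomes suffice~\cite[proof of Theorem~2]{FMPT}, and a channel with $n$ outputs reaches its capacity on at most $n$ inputs~\cite[Section~4.5]{Gallager}. Suppose that $I_1=\log\Lambda$. Equality in the bound of Section~\ref{sec:capacity} forces $E_y(\omega)\in\{0,\Lambda E_y(\sigma)\}$ for every outcome $y$ and every state $\omega$ used with positive probability. Each such state thus minimises or maximises each $E_y$. Some $E_y$ is not constant, and by strict convexity it has a unique minimiser and a unique maximiser. So at most two states are used, and $I_1\leq\log2<\log\Lambda$, a contradiction.
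\end{proof}

\subsection{Polygon theories}

Let $K$ be a regular polygon with an odd number $g$ of vertices. Averaging~\eqref{eq:Lambda} over rotations shows that its centre is a Minkowski centre, and $m$ is the ratio of the circumradius to the inradius. The asymptotic capacity of these theories, whose single-system capacity was studied in~\cite{MP}, is therefore
\[
\log\Bigl(1+\frac1{\cos(\pi/g)}\Bigr).
\]

For the pentagon $\Lambda=\sqrt5$, and two copies already reach the limit. Let $v_j$, $j\in\mathbb Z_5$, be the vertices on the unit circle, and let $e_j(x)=(1+m\,v_j\cdot x)/\sqrt5$. The five effects $e_j\otimes e_{2j}$ sum to $1$ and distinguish the five product states $(v_j,v_{2j})$. This is Shannon's zero-error code for the five-cycle~\cite{Shannon}. Theorem~\ref{thm:zero} shows that no such algebraic coincidence is needed asymptotically.

\subsection{GPT based on the completely positive cone}

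The main example of~\cite{FMPT} is the cone generated by the matrices $pp^\intercal$ with $p\in\RR^d_+$, so that $n=d(d+1)/2$. We take as unit the sum of all entries, one of the two choices considered there. The state space is then the convex hull of the matrices $pp^\intercal$ with $p$ a probability vector.

\begin{cor}
For this theory, with $d\geq2$, one has $d(d+3)/4\leq\Lambda\leq d(d+5)/4$. Its asymptotic capacity under the minimal tensor product is $\log n-\log2+O(1/d)$.
\end{cor}

\begin{proof}
Completely positive matrices have nonnegative entries. So a matrix $z$ that is feasible in~\eqref{eq:Lambda} has $z_{ii}\geq1$ and $z_{ij}\geq1/4$, which gives the lower bound.

For the upper bound we show that $z=\frac14\mathbf 1\mathbf 1^\intercal+\frac54I$ is feasible. Let $q\in[0,\frac12]^d$ with $\sum_iq_i\leq1$. Let the random vector $\xi$ be the $i$th unit vector with probability $q_i$, and zero otherwise. Then $v=\frac12\mathbf 1+\xi-q$ is nonnegative, so
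\[
\EE\,vv^\intercal=\tfrac14\mathbf 1\mathbf 1^\intercal+\diag(q)-qq^\intercal
\]
is completely positive. Given a probability vector $p$, it thus suffices to find such a $q$ for which
\[
qq^\intercal-pp^\intercal+\tfrac54I-\diag(q)
\]
is completely positive.

If all $p_i\leq\frac12$, take $q=p$. Otherwise write $p=(p_1,\tilde p)$ with $p_1>\frac12$, after reordering, and take $q=(\frac12,2p_1\tilde p)$. This is admissible because $2p_1(1-p_1)\leq\frac12$. The matrix $qq^\intercal-pp^\intercal$ is block diagonal, with blocks $\frac14-p_1^2\geq-\frac34$ and $(4p_1^2-1)\tilde p\tilde p^\intercal$. The diagonal matrix $\frac54I-\diag(q)$ has diagonal entries at least $\frac34$, so the sum is completely positive.

The value of the capacity follows from Theorem~\ref{thm:main}.
\end{proof}

For this theory, the bound $\log n$ of~\cite{FMPT} therefore exceeds the true capacity by one bit in the limit of large $d$.

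\end{document}
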